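# Dynamical Systems Generated by the Dual Gradient Flows of a Convex Potential

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth potential with positive definite Hessian on a convex domain carries two dual families of gradient flows, each explicitly solvable. We determine all the dynamical systems that can be approximated by switching among them, with time reversal allowed. If the potential does not split as a sum, there are five cases. One obtains the affine maps of a line, the Riccati flows of a symmetric cone, the flows that rescale a symplectic form (special Kähler potentials), the flows that rescale the volume (Monge–Ampère potentials), or all flows. The third and fourth cases do not occur for steep potentials. If both affine coordinate systems range over the whole space, switching in forward time alone can produce a horseshoe, unless the potential separates into functions of single linear coordinates.

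**Keywords:** information geometry, gradient flow, Jordan algebra, Monge–Ampère equation, controllability

## 1 Introduction

Several gradient flows that solve optimization problems are also integrable, for instance those of Brockett [1] and Nakamura [2]. Fujiwara and Amari [3] found a general source of such flows. On a dually flat manifold, the gradient flow of the divergence from a fixed point is linear in one affine coordinate system, and that of the dual divergence is linear in the other. These flows have since been studied in connection with canonical divergences (Felice and Ay [4]), Weyl geometry (Wada and Noda [5]), asymmetric relaxation (Bravetti *et al.* [6]), and matrix equations (Yoshizawa [7]). The object in these works is an individual flow.

The two families, however, live on the same manifold and are linear in different coordinates. For probability distributions they are arithmetic and geometric averaging with a target. It is natural to ask what they generate together. Control theory supplies particular families of vector fields with universal interpolation or approximation properties (Cuchiero *et al.* [8], Agrachev and Sarychev [9]), and Cartan's theory lists the irreducible transitive Lie algebras of vector fields [10][11]. In Hessian geometry, the closest result is due to Hildebrand [12], who characterized the potentials with parallel cubic form by Jordan algebras. The related doubly autoparallel submanifolds were studied by Ohara *et al.* [13]. To our knowledge, the system generated by the two dual families has not been considered.

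In this paper, that system is determined for every smooth potential with positive definite Hessian on a convex domain, with time reversal allowed. No analyticity or genericity is assumed. For a potential that does not split, the answer is a list of five types, which resembles Berger's list of holonomy groups. Symmetric cones, special Kähler manifolds and Monge–Ampère manifolds are the only nontrivial obstructions to generating everything. We then treat products, steep potentials and submanifolds, and apply the results to exponential families, Boltzmann machines and linear programming. The last part concerns forward time, for potentials whose two coordinate systems both range over $\mathbf R^n$.

## 2 Dual gradient flows

We first fix the notation; see [3][14] for background. Let $\Theta$ be an open convex subset of $V=\mathbf R^n$, and let $\psi$ be a $C^\infty$ function on $\Theta$ with positive definite Hessian $G$. This defines a dually flat manifold $M=(\Theta,\psi)$, and every dually flat manifold is locally of this form. The metric $g$ has matrix $G$, and $\theta\in\Theta$ is $\nabla$–affine. The $\nabla^*$–affine coordinate $\eta=\partial\psi$ maps $\Theta$ diffeomorphically onto an open set $\Theta^*$. With $\phi$ the Legendre transform of $\psi$, the divergence is

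$$D(q\parallel p)=\psi(\theta_p)+\phi(\eta_q)-\theta_p\cdot\eta_q .$$

For $q\in M$, let $X_q$ and $X_q^*$ be the negative gradients of $D(q\parallel\cdot)$ and $D(\cdot\parallel q)$. By [3, Theorem 1], their flows are

$$X_q:\ \dot\eta=\eta_q-\eta,\qquad X_q^*:\ \dot\theta=\theta_q-\theta. \tag{2.1}$$

We write vector fields in the coordinate $\theta$. The Jacobian matrix of $Z$ is $Z'$, the bracket is $[Y,Z]=Z'Y-Y'Z$, and $E(\theta)=\theta$ is the Euler field. The differences of the $X_q^*$ span the constant fields. The differences of the $X_q$ span the fields $Y_a=G^{-1}a$, which are constant in $\eta$.

Put $K_u=G^{-1}\partial_uG$. The cubic form $C(u,v,w)=g(K_uv,w)$ is the third derivative of $\psi$, and $\nabla^*_uv=K_uv$ for constant $u,v$. Since $X_q=G^{-1}(\eta_q-\eta)$, we have

$$X_q'=-I-K_{X_q},\qquad Y_a'=-K_{Y_a}. \tag{2.2}$$

Take affine coordinates $x$ centred at $p$ with $G(p)=I$. Then $\eta-\eta_p=x+\frac12K_xx+\frac16Q(x)+\cdots$, where $K$ is evaluated at $p$ and $Q(x)\cdot x=\psi^{(4)}(p)(x,x,x,x)$. Solving $-GX_p=\eta-\eta_p$ gives

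$$-X_p=x-\tfrac12K_xx+\left\{\tfrac12K_xK_xx-\tfrac13Q(x)\right\}+O(|x|^4). \tag{2.3}$$

A *word* is a finite composition of time-$t$ maps of the flows (2.1), taken on its natural domain. The times may have either sign. If none is negative, the word is called *forward*. A smooth map is *approximable* if, on each compact subset of its domain, it is a limit of words together with all derivatives. A smooth vector field on $M$ is *attainable* if all its time-$t$ maps are approximable. We denote the set of attainable fields by $\mathfrak a(M)$.

Compositions and limits of approximable maps are approximable. We shall also use the classical *product formulas*. The flows of $Y+Z$ and $[Y,Z]$ are limits of compositions of flows of $Y$ and $Z$. The evolution of a time-dependent field is a limit of compositions of flows of the frozen fields. The convergence holds with all derivatives on compact subsets of the domain, as one sees by applying [15, §2.1] to the jet prolongations.

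We call $M$ *reducible* if $V=V_1\oplus V_2$, where the subspaces are nonzero and $g$–orthogonal at every point. By convexity, this means $\psi=\psi_1(\theta_1)+\psi_2(\theta_2)$ with $\psi_a$ defined on the projection $\Theta_a$ of $\Theta$. Repeating the splitting, we obtain irreducible *factors* $M_1,\dots,M_r$.

Next we recall two pieces of algebra. The first concerns a simple Euclidean Jordan algebra [16]. Let $e$ be its unit, $R_y$ the multiplication by $y$, and $P(y)=2R_y^2-R_{y^2}$. Its symmetric cone $\Omega$ is the component of $e$ in the set where $P(y)$ is invertible. Any inner product making all $R_y$ symmetric equals $c\,\mathrm{tr}(xy)$ with $c>0$. With respect to it, $-c\log\det y$ has gradient $-y^{-1}$ and Hessian $P(y)^{-1}$. The constant fields and the fields $P(y)v$ generate the *conformal algebra* $\mathfrak{co}$. This is a simple Lie algebra of polynomial fields of degree at most two, and it contains the Euler field. For real symmetric $m\times m$ matrices it is $\mathfrak{sp}(2m,\mathbf R)$.

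The second is the theorem of Cartan, in the form given by Kobayashi and Nagano [11] (see also [10][17]). *Let $\mathfrak k\subset\mathfrak{gl}(n,\mathbf C)$ be an irreducible complex Lie algebra containing $I$. Suppose that a nonzero homogeneous cubic vector field has its Jacobian in $\mathfrak k$ at every point. Then $\mathfrak k$ is $\mathfrak{gl}(n,\mathbf C)$ or the conformal symplectic algebra $\mathfrak{csp}(\omega)$ of a symplectic form $\omega$.*

## 3 Attainable Systems on an Irreducible Manifold

In this section, we prove the classification.

**Theorem 1** *An irreducible $M$ is of exactly one of the following types, and $\mathfrak a(M)$ is as stated.*

- **(I)** *$n=1$ and $\psi$ is quadratic. Then $\mathfrak a(M)$ consists of the affine fields.*
- **(II)** *In a suitable $\nabla$–affine coordinate $y$, the domain lies in the cone of a simple Euclidean Jordan algebra, and $\psi=-c\log\det y$ up to an affine function. Then $\mathfrak a(M)=\mathfrak{co}$.*
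- **(III)** *$n\ge4$ and some symplectic form $\omega$ has constant coefficients both in $\theta$ and in $\eta$. Then $\mathfrak a(M)$ consists of all $Z$ with $\mathcal L_Z\omega\in\mathbf R\omega$.*
- **(IV)** *$n\ge2$, $\det G$ is constant, and (III) does not hold. Then $\mathfrak a(M)$ consists of all $Z$ with $\operatorname{div}_\theta Z$ constant.*
- **(V)** *None of the above holds. Then every smooth vector field is attainable.*

**Proof** Let $W$ be the Lie algebra of polynomial fields on $V$. Let $S$ and $H$ be its subalgebras preserving the volume and a constant symplectic form, respectively. A subscript $k$ denotes the homogeneous part of degree $k+1$, and we identify $W_0$ with $\mathfrak{gl}(V)$. Let $L\subset W$ be the graded Lie algebra generated by all Taylor components

$$x\mapsto Z^{(k)}(p)(x,\dots,x),\qquad Z\in\{X_q,X_q^*\},\quad p,q\in M,\quad k\ge0 .$$

We first identify $L$, using the four lemmas that follow this proof.

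If $\psi$ is quadratic, irreducibility forces $n=1$, and $L$ is the affine algebra. If $\psi$ is not quadratic and $L_2=0$, then $M$ is of type (II) by Lemma 4. Conversely, in type (II),

$$X_q=y-P(y)y_q^{-1},\qquad X_q^*=y_q-y, \tag{3.1}$$

so that $L=\mathfrak{co}$. In every other case $L_2\neq0$. Lemmas 2 and 3 then show that $L$ is $W$, or $S+\mathbf RE$ with $n\ge2$, or $H+\mathbf RE$ with $n\ge4$.

To distinguish these three cases, let $\sigma$ be a nonzero $k$–form with constant coefficients in $\theta$. We claim that every field of $L$ multiplies $\sigma$ by a constant under the Lie derivative if and only if $\sigma$ is also constant in $\eta$. If $\sigma$ is constant in $\eta$, then (2.1) gives

$$\mathcal L_{X_q}\sigma=\mathcal L_{X_q^*}\sigma=-k\sigma , \tag{3.2}$$

and the property passes to the Taylor components. Conversely, if the Taylor components have the property, then $\mathcal L_{X_q}\sigma$ is a constant multiple of $\sigma$. The constant is $-k$, because $X_q(q)=0$ and $X_q'(q)=-I$. Taking differences gives $\mathcal L_{Y_a}\sigma=0$, which proves the claim.

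The volume form is constant in $\eta$ precisely when $\det G$ is constant. This holds in types (III) and (IV) and fails in type (II), so the types are exclusive. Applying the claim to $\omega$ and to the volume form, we find that $L$ equals $H+\mathbf RE$, $S+\mathbf RE$ and $W$ in types (III), (IV) and (V), respectively.

By Lemma 1, $\mathfrak a(M)$ contains the closure of $L$. Polynomials are dense in $C^\infty(\Theta)$. Since $\Theta$ is convex, a field preserving $\omega$ has a Hamiltonian, and a field preserving the volume is given by the differential of an $(n-2)$–form. Approximating these by polynomials shows that the closure of $L$ contains the algebra stated in each case.

It remains to show that nothing else is attainable. In types (I), (III) and (IV), take $\sigma$ to be $d\theta$, $\omega$ and the volume form, respectively. By (3.2), a word of total time $\tau$ multiplies $\sigma$ by $e^{-k\tau}$. Hence the flow of an attainable $Z$ multiplies $\sigma$ by a constant on each small ball, and $\mathcal L_Z\sigma\in\mathbf R\sigma$.

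In type (II), a word defined on a ball pulls $\mathfrak{co}$ back to $\mathfrak{co}$. This property passes to limits, because $\mathfrak{co}$ is finite-dimensional. An attainable $Z$ therefore defines a derivation of $\mathfrak{co}$ on each small ball, and this derivation is inner. A field commuting with the constant fields and with $E$ vanishes. Thus $Z$ belongs to $\mathfrak{co}$ locally, and hence globally. □

For $p\in M$ and $0<s\le1$, let $c_{p,s}(\theta)=\theta_p+s(\theta-\theta_p)$. This is a word defined on all of $M$. We call a Lie algebra of smooth fields *admissible* if it is $C^\infty$–closed, contains all $X_q$ and $X_q^*$, and is stable under pull-back by all $c_{p,s}$.

**Lemma 1** *The set $\mathfrak a(M)$ is an admissible Lie algebra. Every admissible Lie algebra contains $L$.*

**Proof** The product formulas and continuous dependence show that $\mathfrak a(M)$ is a closed Lie algebra. For $c=c_{p,s}$, the flow of $c^*Z$ is $c^{-1}\circ\exp(tZ)\circ c$, and $c^{-1}$ is a word. So $\mathfrak a(M)$ is admissible.

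Let $\mathfrak l$ be admissible and $Z\in\mathfrak l$. The fields $Z\circ c_{p,s}=s\,c_{p,s}^*Z$ lie in $\mathfrak l$ and depend smoothly on $s\in[0,1]$. Their derivatives at $s=0$ therefore lie in $\mathfrak l$. These are the Taylor components of $Z$ at $p$, evaluated at $\theta-\theta_p$. Finally, $\mathfrak l$ contains the constant fields, so it is stable under differentiation. Its polynomial elements may thus be translated. □

**Lemma 2** *Let $\mathfrak h\subset\mathfrak{gl}(V)$ be the Lie algebra generated by all $K_u(\theta)$. Then $L_{-1}=V$ and $L_0=\mathfrak h+\mathbf RI$. If $M$ is irreducible and $\psi$ is not quadratic, then $\mathfrak h$ acts irreducibly on $V\otimes\mathbf C$.*

**Proof** The constant fields belong to $L$, and (2.2) gives $\mathfrak h+\mathbf RI\subset L_0$. The polynomial fields whose Jacobian lies everywhere in $\mathfrak h+\mathbf RI$ form a graded Lie algebra. By (2.2) it contains the generators of $L$. This gives the opposite inclusion.

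Normalize $G=I$ at one point. The equation $\partial_uG=GK_u$ shows that every $G(\theta)$ belongs to the connected Lie group with algebra $\mathfrak h$. Consequently

$$K_u^{\mathsf T}=GK_uG^{-1}\in\mathfrak h ,$$

so $\mathfrak h$ is stable under transposition. If a subspace is $\mathfrak h$–invariant, so is its orthogonal complement. Both are then invariant under every $G(\theta)$, and hence are orthogonal at every point. Thus $\mathfrak h$ is irreducible on $V$.

It suffices now to show that the commutant of $\mathfrak h$ is $\mathbf RI$. The commutant is a division algebra stable under transposition, and its symmetric elements are scalars. A skew element $J$ commutes with all $G(\theta)$ and $K_u(\theta)$, so $C(Ju,v,w)=-C(u,Jv,w)$. By the symmetry of $C$,

$$C(Ju,v,w)=-C(u,Jv,w)=C(u,v,Jw)=-C(Ju,v,w).$$

A nonzero $J$ would be invertible and would force $C\equiv0$. Hence $J=0$. □

**Lemma 3** *Let $T\subset W$ be a graded subalgebra such that $T_{-1}=V$, $I\in T_0$, and $T_0$ is irreducible on $V\otimes\mathbf C$. If $T_2\ne0$, then $T$ is $W$, or $S+\mathbf RE$ with $n\geq2$, or $H+\mathbf RE$ with $n\ge4$. If $n\ge2$, $T_0=\mathfrak{gl}(V)$ and $T_2=0$, then $T_1$ is $0$ or $V^*E$.*

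**Proof** For $n=1$ and $T_2\neq0$, the algebra contains $x^2\partial$ and $x^3\partial$, which generate all higher powers. Let $n\ge2$. Every field of $T$ has its Jacobian in $T_0$, so Cartan's theorem applies when $T_2\ne0$. In the symplectic case, $T_0$ determines $\omega$ up to a factor, so $\omega$ can be taken real. Thus $T_0$ is either $\mathfrak{gl}(V)$, or $\mathfrak{csp}(\omega)$ with $n\ge4$.

Suppose $T_0=\mathfrak{gl}(V)$. For $k\ge1$, the module $W_k$ is the sum of two inequivalent irreducible modules, $S_k$ and $\{fE:\deg f=k\}$. If $S_1\subset T_1$, then $S\subset T$ by induction, since

$$[x_2^2\partial_1,\ x_1^{k+1}\partial_2]\ne0 .$$

This proves the last assertion. If $T_2\ne0$, it contains $x_2^3\partial_1$ or $x_1^2E$. Differentiation in $x_2$ then yields a nonzero element of $S_1$, so $S\subset T$. If moreover some field of $T$ has nonconstant $\operatorname{div}$, differentiation gives $T_1=W_1$. Since $\operatorname{div}[x_2^{k+1}\partial_1,x_1E]=(n+1)x_2^{k+1}$, we obtain $T=W$.

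Suppose $T_0=\mathfrak{csp}(\omega)$ and $n\ge4$. A field $Z\in T$ satisfies $\mathcal L_Z\omega=f\omega$, and $df\wedge\omega=0$ makes $f$ constant. So $T_k\subset H_k$ for $k\ge1$. Each $H_k$ is irreducible, being the space of homogeneous Hamiltonians of degree $k+2$. We have $T_1\neq0$, hence $T_1=H_1$. For a conjugate pair $x_1,y_1$, the Poisson bracket $\{x_1^3,y_1^{k+2}\}$ is nonzero. Hence $H\subset T$ by induction. □

**Lemma 4** *If $M$ is irreducible, $\psi$ is not quadratic and $L_2=0$, then $M$ is of type (II).*

**Proof** The third derivatives of each $X_q$ vanish everywhere, so $X_q$ and $Y_a$ are polynomials of degree at most two. Use the coordinates of (2.3), and define a commutative product by $xy=R_xy=\frac12K_xy$. Each $R_x$ is symmetric. We have

$$-X_p=x-x^2,\qquad G^{-1}=I-2R_x+P(x),$$

where for the moment $P(x)$ is an unknown symmetric matrix, quadratic in $x$. In the coordinate $\eta$ it is evident that $[Y_a,-X_p]=Y_a$. In the coordinate $x$, this reads

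$$Y_a'\,(x-x^2)=-2R_xY_a .$$

Comparing the terms of degrees two and three gives

$$P(x)=2R_x^2-R_{x^2},\qquad P(x,x^2)=R_xP(x),$$

where $P(\cdot,\cdot)$ is the polarization of $P$. The matrix $P(x,x^2)$ is symmetric. Hence $R_x$ commutes with $P(x)$, and therefore with $R_{x^2}$. This is the Jordan identity.

An ideal and its orthogonal complement are invariant under every $G(x)^{-1}$, so irreducibility excludes proper nonzero ideals. The product is nonzero because $G$ is not constant. The algebra is therefore simple, and it has a unit $e$ [18, Chapter IV]. It is Euclidean, and $G^{-1}=P(e-x)$. By connectedness, $y=e-x$ stays in $\Omega$. Thus $\psi$ and $-c\log\det y$ have the same Hessian. □

Type (III) is special Kähler geometry [19][20]. Indeed, the condition says that $\omega=G\omega_1G$ for constant skew matrices $\omega,\omega_1$. So $J=G^{-1}\omega$ has the constant square $\omega_1\omega$, which is $g$–self-adjoint and hence scalar by irreducibility. After rescaling, $J$ is a complex structure.

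In type (II), every switching system $\dot p=\alpha(t)X_{q(t)}+\beta(t)X^*_{r(t)}$ is a Riccati equation, by (3.1). In the last three types, when $n\geq2$, there is not even a joint first integral of finitely many trajectories:

**Corollary 2** *Let $M$ be irreducible of type (III), (IV) or (V), with $n\ge2$. For every $m$, any $m$ distinct points can be carried exactly to any $m$ distinct points, in the prescribed order, by a single word. In type (V), every orientation-preserving diffeomorphism of $M$ is approximable.*

**Proof** Let words act on ordered $m$–tuples of distinct points. By Sussmann's theorem [21], the orbits are immersed submanifolds. The fields on $M$ whose diagonal lifts are tangent to all orbits form an admissible algebra, which contains $L$ by Lemma 1. The fields of $L$ take arbitrary values at $m$ distinct points. So all orbits are open. The space of tuples is connected, and hence is a single orbit.

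Since $M$ is diffeomorphic to $\mathbf R^n$, an orientation-preserving diffeomorphism is smoothly isotopic to the identity. It is therefore the evolution of a time-dependent field, and the product formulas apply. □

## 4 Products, Steep Potentials and Submanifolds

In this section, we remove the assumption of irreducibility and examine two natural restrictions. For an irreducible factor, let $\mathfrak a^0$ denote the constant fields in type (I), the fields preserving $\omega$ in type (III), and the fields preserving the volume in type (IV). In types (II) and (V), let $\mathfrak a^0=\mathfrak a$.

**Theorem 3** *Let $M$ have irreducible factors $M_1,\dots,M_r$. Then $\mathfrak a(M)$ consists of the fields*

$$\lambda E+\sum_aZ_a(\theta_a),\qquad \lambda\in\mathbf R,\quad Z_a\in\mathfrak a^0(M_a).$$

*The Lie algebra generated by the $X_q$ and $X_q^*$ is finite-dimensional if and only if every factor is of type (I) or (II).*

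**Proof** The gradient fields and their Taylor components split over the factors. So $L(M)$ lies in $\bigoplus L(M_a)$ and projects onto each summand. Hence $L(M)\cap L(M_a)$ is an ideal of $L(M_a)$ containing $V_a$. This ideal contains all polynomial fields of $\mathfrak a^0(M_a)$. In type (II) this follows from simplicity. In types (III)–(V), it follows from $[V,H_{k+1}]=H_k$, $[V,S_{k+1}]=S_k$ and $[V,W_{k+1}]=W_k$. Lemma 1 and density now show that the stated fields are attainable.

Conversely, a word on $M$ is the restriction of a product of words on the factors, all with the same total time. An attainable field therefore splits locally, and hence globally by convexity. The last two paragraphs of the proof of Theorem 1 apply to each component. The common total time gives a common rate $\lambda$ on the factors of types (I), (III) and (IV).

If the generated algebra is finite-dimensional, it is closed. It is also stable under pull-back by the flows of its own elements. It is thus admissible and contains $L(M)$, so every $L(M_a)$ is finite-dimensional. The converse follows from the description of $\mathfrak a(M)$. □

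The potential is called *steep* if $|\eta|\to\infty$ along every sequence tending to a boundary point of $\Theta$. This includes the case $\Theta=V$.

**Theorem 4** *If $\psi$ is steep, every factor of $M$ is of type (I), (II) or (V).*

**Proof** Steepness makes $\Theta$ closed in $\prod\Theta_a$. So the two sets coincide, and each factor is steep. It suffices to prove that a steep $\psi$ with constant $\det G$ is quadratic.

Extend $\psi$ to a lower semicontinuous convex function on $V$. Then $\Theta^*$ is the interior of the domain of its conjugate $\phi$ [22, Theorem 26.5]. Suppose that $\psi(\theta_0)<\infty$ at a boundary point $\theta_0$, and let $\nu$ be an outer normal there. Take an open ball $B$ with closure in $\Theta^*$. For $y\in B$ and $t\ge0$,

$$\phi(y+t\nu)\le\phi(y)+t\,\nu\cdot\theta_0 .$$

Hence the half-cylinder $B+\mathbf R_+\nu$ lies in $\Theta^*$. The point $\theta$ with $\eta=y+t\nu$ minimizes $\psi(\theta)-(y+t\nu)\cdot\theta$, and therefore

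$$\psi(\theta)-y\cdot\theta\le\psi(\theta_0)-y\cdot\theta_0 .$$

Since $\phi$ is bounded near $\bar B$, the left side is at least $\epsilon|\theta|-\text{const}$, for some $\epsilon>0$ independent of $y\in B$. Thus a set of infinite volume has a bounded preimage under $\eta$. This is impossible for a map with constant Jacobian.

It follows that $\psi\to\infty$ at the boundary, so its graph is closed in $\mathbf R^{n+1}$. By the theorems of Cheng and Yau [23] and Calabi [24], a closed convex graph with constant positive Hessian determinant is a paraboloid. □

We next consider the constrained dynamics of [3, Section 4]. Let $N$ be the intersection of $\Theta$ with an affine subspace. It is $\nabla$–autoparallel and dually flat, with potential $\psi|_N$.

**Theorem 5** *Suppose that $\mathfrak a(M)$ is finite-dimensional. Then $\mathfrak a(N)$ is finite-dimensional if and only if $N$ is also $\nabla^*$–autoparallel.*

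**Proof** By Theorem 3 and (3.1), the fields $X_p$ have degree at most two. So the cubic term in (2.3) vanishes, and at every point

$$2\psi^{(4)}(x,x,x,x)=3\,g(K_xx,K_xx). \tag{4.1}$$

This is Hildebrand's equation [12]. If $\mathfrak a(N)$ is finite-dimensional, (4.1) also holds on $N$. There the left side is unchanged, while $K_xx$ is replaced by its orthogonal projection on $TN$. Hence $K_xx\in TN$ for all $x\in TN$. By polarization, $N$ is $\nabla^*$–autoparallel.

Conversely, suppose that $N$ is autoparallel for both connections. For $q\in N$, the fields $X_q$ and $X_q^*$ are tangent to $N$. Their restrictions are the gradient fields of $N$, because the divergence restricts [3, Lemma 1]. These generate a quotient of a subalgebra of $\mathfrak a(M)$, and Theorem 3 applies. □

## 5 Examples

In this section, we determine the types of some familiar manifolds and show that all five types occur. Note that $M$ is irreducible whenever the matrices $G(\theta)$ span all symmetric matrices.

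### 5.1 Exponential families

The cumulant function of a minimal regular exponential family is steep [25, Theorem 8.2]. It splits exactly when the sufficient statistic, after a linear change, splits into independent parts. Theorems 1 and 4 therefore give the following.

**Corollary 6** *Consider a minimal regular exponential family whose sufficient statistic admits no such splitting. Then every smooth vector field is attainable, unless the family is affinely equivalent to a univariate normal family with known variance or to a Wishart family on a symmetric cone (including the gamma families with known shape).*

For the family $N(\mu,\sigma^2)$ treated in [3], the entries of $G$ are $\sigma^2$, $-2\mu\sigma^2$ and $4\mu^2\sigma^2+2\sigma^4$. These functions are linearly independent, so the family is irreducible. There is no simple Euclidean Jordan algebra of dimension two, so its type is (V). With the mean known, the type is (II).

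### 5.2 Boltzmann machines and the replicator equation

On a finite sample space, $\Theta=V$ and $\Theta^*$ is bounded. This excludes types (II) and (I), so all factors are of type (V). If there were two or more factors, the values of the sufficient statistic would form a product set, and would contain the vertices of a parallelogram.

For a fully connected Boltzmann machine, regarded as a family on all its units, the statistic is $xx^{\mathsf T}$ with $x\in\{0,1\}^m$. The sum $xx^{\mathsf T}+yy^{\mathsf T}$ determines the pair $\{x,y\}$. Indeed, the diagonal shows where $x$ and $y$ differ, and the other entries show how those positions are divided between them. So there is no parallelogram, and every field is attainable.

The same holds for the full simplex, whose vertices are affinely independent. There the flows (2.1) are

$$p\mapsto sp+(1-s)q,\qquad p\mapsto \frac{p^sq^{1-s}}{\sum_i p_i^sq_i^{1-s}},\qquad s=e^{-t}. \tag{5.1}$$

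Thus every replicator flow, and indeed every smooth flow on the open simplex, is a limit of compositions of these two operations and their inverses.

### 5.3 Linear and semidefinite programming

The logarithmic barrier of a bounded polytope is steep. Steep potentials of types (I) and (II) have unbounded domains, so all its factors are of type (V). If the polytope is not affinely a product, every field is attainable.

For a strictly feasible semidefinite program, the barrier is the restriction of $-\log\det$ to an affine section of the cone. By Theorem 5, its gradient fields generate a finite-dimensional algebra exactly for the doubly autoparallel sections studied in [13].

### 5.4 Monge–Ampère and special Kähler potentials

Let $n\ge2$. On a ball avoiding the origin, take the radial potential with $d\psi/dr=(1+r^n)^{1/n}$. Its Hessian has tangential eigenvalue $\mu=(1+r^{-n})^{1/n}$ and radial eigenvalue $\mu^{1-n}$. So $\det G=1$, and the Hessians span all symmetric matrices. In type (III), the matrices $G(\theta)^{-1}G(\theta')$ preserve $\omega$, so their spectra are invariant under inversion. Here two nearby points on a ray give the eigenvalues $\kappa,\dots,\kappa,\kappa^{1-n}$ with $\kappa\neq1$, and this invariance fails for $n\ge4$. The type is therefore (IV).

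For type (III) we use the standard construction [20]. For small $z\in\mathbf C^m$, $m\ge2$, put

$$f=z_1\sum_{j=1}^m z_j^2,\qquad w=iz+\partial f,\qquad \theta=(\operatorname{Re}z,\operatorname{Re}w),\qquad\eta=(\operatorname{Im}w,-\operatorname{Im}z).$$

The imaginary part of $\sum dz_j\wedge dw_j=0$ shows that $\eta$ is a gradient. The real part gives a symplectic form that is constant in both coordinates. At the origin, $G=I$ and $K_au=i\,\overline{f''(a)u}$, where $u\in\mathbf C^m$ is the variation of $z$. Hence $K_{e_1}^2=\operatorname{diag}(36,4,\dots,4)$ and $K_{ie_1}=-iK_{e_1}$. An invariant subspace is therefore complex, and either it or its orthogonal complement contains $e_1$. Since $K_{e_j}e_1=2ie_j$ for $j\ge2$, the manifold is irreducible on a small ball.

## 6 Switching in Forward Time

So far the flows could be run backward. This matters in general. On the simplex, the maps (5.1) with $s\le1$ do not increase Hilbert's projective distance: the first is a positive linear map [26], and the second multiplies the distance by $s$. The situation changes when distant targets are available in both coordinates. In that case forward words reproduce a large class of maps after rescaling, a notion of universality that we borrow from Turaev [27].

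**Theorem 7** *Let $M$ be irreducible, with $n\ge2$ and $\Theta=\Theta^*=\mathbf R^n$. Place the origin of $\theta$ at any point. Let $f$ be a diffeomorphism of $\mathbf R^n$ with constant positive Jacobian determinant. Then there are forward words $w_j$ and numbers $s_j\downarrow0$ such that $w_j(s_jx)/s_j\to f(x)$ on compact sets, together with all derivatives.*

**Proof** Let $\Gamma$ be the group generated by the translations of $\theta$ and of $\eta$. Translation of $\theta$ by $v$ is the limit, as $t\downarrow0$, of the time-$t$ map of $X_q^*$ with $\theta_q=v/(1-e^{-t})$. The same holds for $\eta$. So every element of $\Gamma$ is a limit of forward words, and it suffices to find the $w_j$ in $\Gamma$.

Let $\mathfrak t$ be the Lie algebra generated by the $\Gamma$–transforms of the constant fields and of the $Y_a$. By the product formulas, its flows are limits of elements of $\Gamma$. The lowest-order Taylor components at the origin of the fields of $\mathfrak t$ span a graded algebra $T\subset W$, with $T_{-1}=V$. Translation invariance and (2.2) give $T_0\supset\mathfrak h$.

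By Theorem 4, and since $\Theta=V$, the type of $M$ is (V). So $\mathfrak h+\mathbf RI=\mathfrak{gl}(V)$, and $\mathfrak h$ contains $\mathfrak{sl}(V)$. Moreover $\operatorname{tr}K_u=\partial_u\log\det G$ is not identically zero. Hence $T_0=\mathfrak{gl}(V)$.

We claim that $T_2\ne0$. Suppose otherwise. Then the third derivative at the origin of $Z\in\mathfrak t$ is a fixed linear function of its 2-jet. By translation invariance, the same relation holds at every point. Integrating along lines, we see that $Z$ is determined by its 2-jet at the origin. Thus $\mathfrak t$ is finite-dimensional.

Choose a field of $\mathfrak t$ with lowest component $E$. Its adjoint action preserves the filtration by order of vanishing, and acts on $T_k$ as multiplication by $k$. Its eigenspaces therefore identify $\mathfrak t$ with $T$, and the isotropy algebra with $T_0+T_1$. A finite-dimensional algebra generated by complete fields integrates to an action of the corresponding simply connected Lie group (Palais [28]). This action is transitive. Since $M$ is simply connected, the stabilizer is connected, and the action is determined by the pair $(T,T_0+T_1)$. Lemma 3 leaves two possibilities.

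If $T_1=V^*E$, the pair is that of the projective action on the sphere $S^n$, which is simply connected. Then $M$ would be diffeomorphic to $S^n$, which is absurd.

If $T_1=0$, there is a global coordinate $y\in\mathbf R^n$ in which $\mathfrak t$ consists of all affine fields. The generators of the $\theta$–translations take the form $u+A_uy$. Their commutativity gives

$$A_uv=A_vu,\qquad [A_u,A_v]=0,\qquad\text{hence}\qquad A_uA_v=A_{A_uv}.$$

Their pointwise independence makes $I+A_y$ invertible for every $y$. If $A_u$ had an eigenvalue $\lambda\ne0$, the matrix $(A_u^2-2\operatorname{Re}\lambda\,A_u)/|\lambda|^2$ would be some $A_y$ with eigenvalue $-1$. So every $A_u$ is nilpotent, and the $\theta$–translations preserve the volume $dy$. The same argument applies to the $\eta$–translations. Then all of $\mathfrak t$ preserves $dy$, a contradiction.

The claim is proved, and Lemma 3 gives $T\supset S+\mathbf RE$. Consider the class of maps which, on each compact subset of their domain, are limits as $s\to0$ of $\gamma_s(sx)/s$ for suitable $\gamma_s\in\Gamma$. This class is closed under compositions and limits. Let $Z\in\mathfrak t$ have lowest component $U\in T_k$. The rescaling conjugates the flow of $s^{-k}Z$ to that of $s^{-k-1}Z(sx)$, and this field tends to $U$. So the class contains the flow of $U$. By density and the product formulas, it contains the evolution of every time-dependent field whose $\operatorname{div}$ is constant in space.

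Finally, $f$ is such an evolution. Take a smooth path $B_t$ of invertible matrices from $I$ to $f'(0)$, and put

$$f_t(x)=tf(0)+B_tf'(0)^{-1}\,\frac{f(tx)-f(0)}{t}.$$

This is a smooth isotopy from the identity to $f$, and $f_t$ has the constant Jacobian determinant $\det B_t$. □

**Corollary 8** *Let $\Theta=\Theta^*=\mathbf R^n$. If $\psi$ is a sum of functions of single coordinates in some linear coordinate system, every bounded orbit of a forward word converges. Otherwise, some forward word has a compact invariant set on which it is conjugate to the full shift on two symbols.*

**Proof** In the first case, a forward word is a product of increasing maps of the line. In the second case, some factor has dimension at least two. On that factor, let $f$ be the product of an orientation-preserving Hénon map having a hyperbolic horseshoe [29] and a linear contraction by $1/2$ in the remaining variables. The horseshoe persists under $C^1$–small perturbations, so Theorem 7 provides the word on this factor. On the other factors, we place all targets at one fixed point. □

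For example, take $\psi=\frac12|\theta|^2+\frac14|\theta|^4$ with $n\ge2$. Each flow (2.1) converges globally along geodesics, yet a suitable periodic schedule of these flows is chaotic.

## 7 Conclusions

We first determined the vector fields attainable from the two dual families of gradient flows of a convex potential, with time reversal allowed, and found five irreducible types. We next extended the result to products, excluded the special Kähler and Monge–Ampère types for steep potentials, and characterized the affine sections that inherit a finite-dimensional algebra. Examples were taken from statistics, neural networks and optimization. Finally, we showed that forward switching can be chaotic for nonseparable potentials whose coordinates both fill $\mathbf R^n$. The forward result describes the dynamics at small scales only. The global structure of the semigroup of forward words remains to be determined.

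## References

[1] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems," Linear Algebra Appl. **146** (1991) 79.

[2] Y. Nakamura, "Completely integrable gradient systems on the manifolds of Gaussian and multinomial distributions," Japan J. Indust. Appl. Math. **10** (1993) 179.

[3] A. Fujiwara and S. Amari, "Dualistic dynamical systems in the framework of information geometry," METR **93-17**, Univ. Tokyo (1993); see also "Gradient systems in view of information geometry," Physica D **80** (1995) 317.

[4] D. Felice and N. Ay, "Dynamical systems induced by canonical divergence in dually flat manifolds," arXiv:1812.04461.

[5] T. Wada and S. Noda, "Weyl symmetry of the gradient-flow in information geometry," arXiv:2502.03866.

[6] A. Bravetti, M. Á. García Ariza, and J. R. Romero-Arias, "Gradient systems and asymmetric relaxations in view of Riemannian geometry," arXiv:2604.00192.

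[7] S. Yoshizawa, "Information geometry of gradient flows," arXiv:2608.21152.

[8] C. Cuchiero, M. Larsson, and J. Teichmann, "Deep neural networks, generic universal interpolation, and controlled ODEs," SIAM J. Math. Data Sci. **2** (2020) 901.

[9] A. Agrachev and A. Sarychev, "Control on the manifolds of mappings with a view to the deep learning," J. Dyn. Control Syst. **28** (2022) 989.

[10] I. M. Singer and S. Sternberg, "The infinite groups of Lie and Cartan, Part I," J. Analyse Math. **15** (1965) 1.

[11] S. Kobayashi and T. Nagano, "On filtered Lie algebras and geometric structures III," J. Math. Mech. **14** (1965) 679.

[12] R. Hildebrand, "Hessian potentials with parallel derivatives," arXiv:1303.7366.

[13] A. Ohara, H. Ishi, and T. Tsuchiya, "Doubly autoparallel structure and curvature integrals," Information Geometry **7** (2024).

[14] S. Amari and H. Nagaoka, *Methods of Information Geometry* (AMS, Providence, 2000).

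[15] R. Abraham and J. E. Marsden, *Foundations of Mechanics*, 2nd ed. (Benjamin/Cummings, Reading, 1978).

[16] J. Faraut and A. Korányi, *Analysis on Symmetric Cones* (Oxford Univ. Press, Oxford, 1994).

[17] S. Merkulov and L. Schwachhöfer, "Classification of irreducible holonomies of torsion-free affine connections," Ann. Math. **150** (1999) 77.

[18] R. D. Schafer, *An Introduction to Nonassociative Algebras* (Academic, New York, 1966).

[19] D. S. Freed, "Special Kähler manifolds," Commun. Math. Phys. **203** (1999) 31.

[20] N. J. Hitchin, "The moduli space of complex Lagrangian submanifolds," Asian J. Math. **3** (1999) 77.

[21] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," Trans. Amer. Math. Soc. **180** (1973) 171.

[22] R. T. Rockafellar, *Convex Analysis* (Princeton Univ. Press, Princeton, 1970).

[23] S.-Y. Cheng and S.-T. Yau, "Complete affine hypersurfaces. Part I. The completeness of affine metrics," Comm. Pure Appl. Math. **39** (1986) 839.

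[24] E. Calabi, "Improper affine hyperspheres of convex type and a generalization of a theorem by K. Jörgens," Michigan Math. J. **5** (1958) 105.

[25] O. E. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory* (Wiley, Chichester, 1978).

[26] G. Birkhoff, "Extensions of Jentzsch's theorem," Trans. Amer. Math. Soc. **85** (1957) 219.

[27] D. Turaev, "Maps close to identity and universal maps in the Newhouse domain," Commun. Math. Phys. **335** (2015) 1235.

[28] R. S. Palais, *A Global Formulation of the Lie Theory of Transformation Groups*, Mem. Amer. Math. Soc. **22** (1957).

[29] R. Devaney and Z. Nitecki, "Shift automorphisms in the Hénon mapping," Commun. Math. Phys. **67** (1979) 137.
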